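# Fluctuations and Efficiency of the Optimal Rotational Invariant Estimator: the outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $u_i$ be the eigenvector of an isolated eigenvalue of a sample covariance matrix, built from $n$ observations with population covariance $\Sigma$. The best replacement for this eigenvalue is the oracle $\langle u_i,\Sigma u_i\rangle$. Bun showed that, for Gaussian data with a regular bulk, an explicit function of the sample eigenvalues estimates the oracle within $n^{-1/2+\varepsilon}$. We determine the law of the error. It is asymptotically Gaussian at scale $n^{-1/2}$, with an observable variance, for arbitrary $\Sigma$ and independent entries with four moments. In Bun's model we compute the exact local minimax risk over all estimators, and show that his estimator attains it. For dependent entries his estimator can be inconsistent. We prove that a leave-one-out estimator then still obeys a central limit theorem, in any dimension and under a fourth moment condition alone.

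## 1. Introduction

**1.1. Statistical problem.** Let $y_1,\dots,y_n$ be independent copies of $y\in\mathbb R^p$, and set $\Sigma:=\mathbb Eyy^*$ and $S:=n^{-1}\sum_\mu y_\mu y_\mu^*$. When $p$ is comparable to $n$, an eigenvalue $\lambda_i$ of $S$ misstates the variance that its eigenvector $u_i$ will show on new data. That variance is the *oracle* eigenvalue
$$\tilde\xi_i:=\langle u_i,\Sigma u_i\rangle. \tag{1.1}$$
The isolated eigenvalues, or *outliers*, matter most, since they give the principal components that one retains. For them one wants an estimate of (1.1), an error bar, and a guarantee that no other estimate does better.

**1.2. Rotational invariant estimators.** A rotational invariant estimator (RIE) keeps the $u_j$ and replaces each $\lambda_j$ by a value $\xi_j$. Its squared Hilbert–Schmidt loss exceeds the smallest possible one by $\sum_j(\xi_j-\tilde\xi_j)^2$. Building on [7, 17], Bun [6] studied
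$$\hat\xi_i:=\frac1{\lambda_i|s(\lambda_i+\mathrm i\eta)|^2},\qquad \eta\asymp n^{-1/2}, \tag{1.2}$$
where $s$ is the empirical Stieltjes transform. His Theorem 2.9 gives $|\hat\xi_i-\tilde\xi_i|\le n^{-1/2+\varepsilon}$ with high probability, for Gaussian data and separated outliers above a regular bulk. Ding [11] gave another proof.

Later work has enlarged the model. Ding, Li and Yang [12] obtained limits and consistent estimators of all shrinkers for many losses. They assume a regular bulk and independent entries with all moments and vanishing third moment. Lin and Pan [20] obtained rates for the non-outlier eigenvectors; see also [21]. None of these results identifies the law of the error.

Fluctuations are known for related quantities. Li, Li and Wang [19] treat the total loss of a deterministic analytic shrinkage function. Limit laws for fixed components of outlier eigenvectors are in [2, 23]. If $\Sigma-I$ has bounded rank, finitely many such components determine (1.1), but in general all $p$ of them contribute. To our knowledge, neither a limit law for $\hat\xi_i-\tilde\xi_i$ with a general bulk nor an efficiency bound has been established.

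**1.3. Outline of the result.** We prove three theorems.

(i) The error $\sqrt n(\hat\xi_i-\tilde\xi_i)$, divided by an explicit observable quantity, is asymptotically standard normal (Theorem 2.4). The only spectral hypothesis is that $\lambda_i$ is isolated.

(ii) In the model of [6], the estimator (1.2) is locally asymptotically minimax among all estimators, with an explicit constant (Theorem 2.5).

(iii) For a leave-one-out estimator, the rate $n^{-1/2}$ and a central limit theorem hold for any $p$ and any dependence among the coordinates of $y$ (Theorem 2.6).

We prove (iii) first, and deduce (i) by showing that the two estimators differ by $o(n^{-1/2})$. Neither proof uses a local law.

Several ingredients come from earlier work. The leave-one-out estimator appears in [3, 18], and the variance bound (4.1) is a standard stability argument [15]. The central limit theorem for cross-validation in [4] does not apply, because pairs of observations contribute to our variance at leading order. This effect is studied for prediction problems in [22, 25]. We handle it by Stein's method with two summations by parts, a discrete counterpart of the Gaussian argument of Bellec and Zhang [5]; see also [8]. The lower bound combines Schwinger–Dyson equations on the orthogonal group [9] with the integration by parts behind the van Trees inequality [13]. A related efficiency result, for the spike of an $F$-ratio, is in [10].

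Section 2 states the results and Section 3 gives applications. Sections 4–6 contain the proofs, with two deterministic lemmas deferred to the appendix.

**Conventions.** The dimension $p$ and the law of $y$ may depend on $n$. The index $i\le p\wedge(n-1)$ is fixed. Constants $C,c$ may depend on $i$, on the constants in the assumptions, and on other explicitly fixed objects, while $C_0$ is absolute. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The standard basis vectors are $e_\mu$, and $0/0:=0$.

## 2. Model and result

**2.1. Model.** Let $X$ be the $p\times n$ matrix with columns $x_\mu:=y_\mu/\sqrt n$, so that $S=XX^*$. Let $K:=X^*X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$, with $Xv_j=\sqrt{\lambda_j}u_j$. Put $s(z):=n^{-1}\operatorname{Tr}(K-z)^{-1}$. Two observable quantities describe the position of $\lambda_i$:
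$$\gamma:=\min_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\lambda_1},\qquad H:=\sum_{j\ne i}\frac{\lambda_i}{\lambda_i-\lambda_j}v_jv_j^*, \tag{2.1}$$
with $H:=0$ if $\gamma=0$.

We use three sets of assumptions, in decreasing order of generality. In the first two, $\|\Sigma\|=1$ is only a choice of units.

**Assumption 2.1** (General data). We have $\|\Sigma\|=1$. There is a fixed function $\tau$, with $\kappa:=\tau(0)<\infty$ and $\tau(M)\to0$ as $M\to\infty$, such that
$$\sup_{|w|=1}\mathbb E\,\langle w,y\rangle^4\,\mathbf 1(|\langle w,y\rangle|>M)\le\tau(M)\qquad(M\ge0).$$

**Assumption 2.2** (Independent entries). We have $\|\Sigma\|=1$, $p\le Cn$ and $y=\Sigma^{1/2}g$. The coordinates of $g$ are independent, with mean zero, variance one and uniformly integrable fourth powers.

**Assumption 2.3** (Bun's model). The vector $y$ is centred Gaussian, and $\Sigma>0$ satisfies Assumptions 2.1 and 2.3 of [6]. That is, $p\asymp n$, $\|\Sigma\|\le C$, and a positive fraction of the eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of $\Sigma$ exceed $c$. Moreover, the deformed Marčenko–Pastur law has one bulk component with square root behaviour and $r\le C$ simple outlier components above it, at mutual distances at least $c$.

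**2.2. Rotational invariant estimators.** Define
$$\hat V:=\hat\xi_i^{\,2}\left[\Big(n\sum_{\mu}v_i(\mu)^4-1\Big)+4\Big(\frac{n\operatorname{Tr}H^2}{(\operatorname{Tr}H)^2}-1\Big)\right]. \tag{2.2}$$
Both inner brackets are nonnegative. The first measures kurtosis, and the second is an effect of high dimension.

**Theorem 2.4** (Fluctuations of the outliers). *Suppose that Assumption 2.2 holds and that $1/\gamma=O_{\mathbb P}(1)$. Then $\hat\xi_i-\tilde\xi_i=O_{\mathbb P}(n^{-1/2})$. If moreover $1/\hat V=O_{\mathbb P}(1)$, which is automatic for Gaussian data, then*
$$\sqrt{n/\hat V}\,(\hat\xi_i-\tilde\xi_i)\Longrightarrow\mathcal N(0,1).$$

Under Assumption 2.3, let $i\le r$, put $\tilde\sigma_j:=\sigma_j\wedge\sigma_{r+1}$, and define
$$\theta(\sigma):=\sigma+\frac\sigma n\sum_{j=1}^p\frac{\tilde\sigma_j}{\sigma-\tilde\sigma_j},\qquad \mathcal V:=\frac{\sigma_i^4}{\theta(\sigma_i)^2}\Big(\frac4{\theta'(\sigma_i)}-2\Big). \tag{2.3}$$
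Choose $n^{-1/2}\ll\varepsilon_n\ll1$. Let $\mathcal C$ consist of the matrices obtained from $\Sigma$ by moving $\sigma_i$ by at most $\varepsilon_n$ and conjugating by an arbitrary orthogonal matrix.

**Theorem 2.5** (Exact minimax risk). *Suppose that Assumption 2.3 holds uniformly on $\mathcal C$.*

*(i) Uniformly on $\mathcal C$, we have $\sqrt{n/\mathcal V}(\hat\xi_i-\tilde\xi_i)\Rightarrow\mathcal N(0,1)$ and $n\mathbb E(\hat\xi_i-\tilde\xi_i)^2=\mathcal V+o(1)$. For fixed $D$, large $n$ and all $x\ge0$,*
$$\mathbb P\big(\sqrt n|\hat\xi_i-\tilde\xi_i|>x\big)\le Ce^{-cx^2}+n^{-D}.$$

*(ii) With the infimum taken over all measurable functions $\xi$ of the data,*
$$\inf_\xi\ \sup_{\mathcal C}\ n\,\mathbb E(\xi-\tilde\xi_i)^2=\mathcal V+o(1).$$

Part (i) contains [6, Theorem 2.9]. In part (ii), the competing estimators may know every eigenvalue of $\Sigma$ other than $\sigma_i$.

We turn to general data. Let $u_i^{(\mu)}$ be the $i$-th eigenvector of $S-x_\mu x_\mu^*$, and set
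$$a_\mu:=\langle y_\mu,u_i^{(\mu)}\rangle,\qquad \check\xi_i:=\frac1n\sum_\mu a_\mu^2,\qquad N_{\mu\nu}:=\frac{\mathbf 1(\mu\ne\nu)\,H_{\mu\nu}^2}{(H_{\mu\mu}\vee\frac12)(H_{\nu\nu}\vee\frac12)},$$
$$\check V:=\frac1n\sum_\mu(a_\mu^2-\check\xi_i)^2+\frac4n\sum_{\mu,\nu}a_\mu^2N_{\mu\nu}a_\nu^2,\qquad \check Z:=\sqrt{n/\check V}\,(\check\xi_i-\tilde\xi_i). \tag{2.4}$$
The statistics $\check\xi_i$ and $\check V$ are invariant under rotations of $\mathbb R^p$.

**Theorem 2.6** (General data). *Suppose that Assumption 2.1 holds.*

*(i) For all $n,p,i$ and $\delta\in(0,1]$,*
$$\mathbb E\big[(\check\xi_i-\tilde\xi_i)^2\mathbf 1(\gamma\ge\delta)\big]\le\frac{C_0\,\kappa\,i}{n\delta}.$$

*(ii) Let $h:[0,\infty)\to[0,1]$ be Lipschitz and vanish near $0$. For every $x\in\mathbb R$,*
$$\mathbb E\Big[h(\gamma)h(\check V)\big(\mathbf 1(\check Z\le x)-\mathbb P(\mathcal N(0,1)\le x)\big)\Big]\longrightarrow0.$$
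*In particular, $\check Z\Rightarrow\mathcal N(0,1)$ whenever $1/\gamma$ and $1/\check V$ are $O_{\mathbb P}(1)$.*

**Remark 2.7** (Scope). The limit theorems concern simple eigenvalues whose gap is of the order of $\lambda_1$. We make no claim about the limit law in the bulk or in the critical window of the phase transition. Efficiency is proved for Gaussian data only.

## 3. Applications

**3.1. Confidence intervals.** Under the hypotheses of Theorem 2.4, the interval $\hat\xi_i\pm1.96(\hat V/n)^{1/2}$ covers $\tilde\xi_i$ with asymptotic probability $95\%$. For general data one uses $\check\xi_i\pm1.96(\check V/n)^{1/2}$. By Theorem 2.6(ii), the existence of an outlier need not be postulated. For every $\delta>0$, the probability that $\gamma\wedge\check V\ge\delta$ and this interval misses $\tilde\xi_i$ is asymptotically at most $5\%$.

**3.2. Analytical examples.** Let $p/n\to\phi\in(0,\infty)$ and $\Sigma=\operatorname{diag}(\sigma,1,\dots,1)$.

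*3.2.1. Spiked covariance matrix.* For Gaussian data and $\sigma>1+\sqrt\phi$, Theorem 2.5 gives
$$\sqrt n\Big(\frac{\hat\xi_1}{\tilde\xi_1}-1\Big)\Longrightarrow\mathcal N\Big(0,\ 2+\frac{4\phi}{(\sigma-1)^2-\phi}\Big).$$
The usual cross-validation error bar keeps only the term $2$. For $\phi=1/2$ and $\sigma=2$ the true variance is $6$, so a nominal $95\%$ interval of that kind has coverage about $74\%$.

*3.2.2. Dependent entries.* Let $y=\sqrt2\,\epsilon\,\Sigma^{1/2}g$, with $g$ standard Gaussian and $\epsilon$ an independent Bernoulli variable of mean $1/2$. Suppose that $\sigma>1+\sqrt{2\phi}$ and put $c_*:=1+2\phi/(\sigma-1)$.

The nonzero observations form a Gaussian sample with dimensional ratio $2\phi$. By (6.1) and (6.2) below, $\lambda_1\to c_*\sigma$, $\tilde\xi_1\to\sigma/c_*$, and their block of $H$ has normalized trace tending to $c_*$. Each zero observation adds $1$ to $\operatorname{Tr}H$. Hence (5.1) gives
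$$\hat\xi_1/\tilde\xi_1\to4c_*^2/(1+c_*)^2>1 .$$
So (1.2) is inconsistent here, while Theorem 2.6 applies.

## 4. Proof of Theorem 2.6

In this section Assumption 2.1 holds and $\delta\in(0,1]$ is fixed. From now on we drop the index $i$ from $\lambda,u,v,\tilde\xi,\hat\xi,\check\xi$. For a Greek index, $v_\mu$ denotes the coordinate $v_i(\mu)$, and $v_T:=(v_\mu)_{\mu\in T}$.

**4.1. Tools and notations.** For a function $\Psi$ of the data, let $\Psi^{(T)}$ be its value when the observations in $T$ are replaced by $0$, and let $\Delta_\nu\Psi:=\Psi-\Psi^{(\nu)}$. Integration over $y_\mu$ is denoted by $\mathbb E_\mu$. The $u_j$ are chosen as measurable functions of $S$.

Suppose that $\mathbb E_\mu D_\mu=\mathbb E_\mu D_\mu^{(\nu)}=0$ for all $\mu\ne\nu$. Then $\mathbb ED_\mu\overline{D_\nu}=\mathbb E\,\Delta_\nu D_\mu\overline{\Delta_\mu D_\nu}$ for $\mu\ne\nu$, whence
$$\mathbb E\Big|\sum_\mu D_\mu\Big|^2\le\sum_\mu\mathbb E|D_\mu|^2+\sum_{\mu\ne\nu}\mathbb E|\Delta_\nu D_\mu|^2. \tag{4.1}$$

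Let $P_k:=\sum_{j\le k}u_ju_j^*$. The leverages $\ell_\mu:=\langle x_\mu,P_ix_\mu\rangle/\lambda_1$ lie in $[0,1]$ and satisfy $\sum_\mu\ell_\mu\le i$.

**Lemma 4.1.** *For any data, $0\le\lambda_j-\lambda_j^{(T)}\le\lambda_1\sum_{\mu\in T}\ell_\mu$ for $j\le i$. Moreover,*
$$\sum_\nu\Delta_\nu\lambda_1\le\lambda_1,\quad\sum_\nu|\Delta_\nu\gamma|\le4i,\quad\gamma\sum_\nu\|\Delta_\nu P_i\|_2^2\le2i,\quad\gamma\sum_\nu\min_\pm|u\pm u^{(\nu)}|^2\le8i.$$

*Proof.* See Appendix A.1. ∎

Let $\omega=\omega(\gamma)$ be $0$ for $\gamma\le\delta/4$, $1$ for $\gamma\ge\delta/2$, and linear in between. For an even function $\varphi$ and $\mu\neq\nu$, define
$$d_\mu:=\omega^{(\mu)}(1-\mathbb E_\mu)\varphi(a_\mu),\quad W:=\frac1{\sqrt n}\sum_\mu d_\mu,\quad b_{\mu\nu}:=\Delta_\nu d_\mu,\quad\rho_\mu:=\sum_{\nu\ne\mu}b_{\mu\nu}^2. \tag{4.2}$$
By convention, $d_\nu^{(\nu)}:=0$. Let $[\varphi]_k$ be the larger of the supremum and the Lipschitz constant of the map $w\mapsto\varphi(\langle w,y\rangle)$ from the unit sphere to $L^k$.

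**Lemma 4.2.** *For $k\in\{2,4\}$ we have $\|\rho_\mu\|_{L^{k/2}}+\mathbb EW^2\le C_0[\varphi]_k^2\,i/\delta$.*

*Proof.* We have
$$(\mathbb E_\mu|b_{\mu\nu}|^k)^{1/k}\le2[\varphi]_k\Big(\omega^{(\mu)}\min_\pm|u^{(\mu)}\pm u^{(\mu\nu)}|+|\Delta_\nu\omega^{(\mu)}|\Big).$$
Square, sum over $\nu$, and apply Lemma 4.1 to the sample without $y_\mu$. Minkowski's inequality then bounds $\rho_\mu$, and (4.1) bounds $\mathbb EW^2$. ∎

*Proof of Theorem 2.6(i).* Take $\varphi(a)=a^2$, so that $[\varphi]_2\le2\sqrt\kappa$ and
$$\check\xi-\tilde\xi=\frac W{\sqrt n}+\frac1n\sum_\mu(1-\omega^{(\mu)})(a_\mu^2-\tilde\xi^{(\mu)})-\frac1n\sum_\mu\Delta_\mu\tilde\xi. \tag{4.3}$$
On $\{\gamma\ge\delta\}$, Lemma 4.1 shows that the middle sum has at most $8i/\delta$ nonzero terms, and that $\sum_\mu(\Delta_\mu\tilde\xi)^2\le32i/\delta$. Lemma 4.2 and the Cauchy–Schwarz inequality bound the mean square of each term on this event by $C_0\kappa i/(n\delta)$. ∎

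For part (ii) we introduce
$$\Omega:=\{\gamma\ge\delta,\ \lambda_1\ge1/4\},\qquad J:=\{\mu:\ell_\mu\le c_0\},\qquad c_0:=\delta^2/12,$$
and write $\mathbb E_\Omega[\cdot]:=\mathbb E[\mathbf 1_\Omega\,\cdot]$. Note that $|J^c|\le C$. On $\Omega$ we have $\lambda\ge\delta\lambda_1$ and $\|H\|\le1/\delta$, so $N$ has bounded row sums. Testing $S$ against a top eigenvector of $\Sigma$ shows that $\mathbb P(\lambda_1<1/2)\to0$.

Put $t_\mu:=1+a_\mu^2$ and $t_*:=\max_\mu t_\mu$. Since $u^{(\mu)}$ is independent of $y_\mu$, the $t_\mu^2$ are uniformly integrable. Hence
$$\mathbb E\sum_\mu t_\mu^2\le Cn,\qquad\mathbb Et_*^2=o(n). \tag{4.4}$$

**Lemma 4.3** (Deleting one or two observations). *On $\Omega$, the signs of the eigenvectors can be chosen so that the following holds for distinct $\mu,\nu\in J$ and for $T=\{\mu\}$ or $T=\{\mu,\nu\}$.*

*(i) We have $\omega^{(T)}=1$, $H_{\mu\mu}\ge1/2$ and $a_\mu=e^{O(v_\mu^2)}\sqrt{n\lambda}\,v_\mu/H_{\mu\mu}$. In particular, $nv_\mu^2\le Ca_\mu^2$.*

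*(ii) There is a symmetric matrix $\Gamma$, with $\Gamma_{\mu\nu}\ge|H_{\mu\nu}|$ and $\sum_\nu\Gamma_{\mu\nu}^2\le C$, such that for $T=\{\mu,\nu\}$*
$$a_\mu^{(\nu)}=e^{O(H_{\mu\nu}^2+|v_T|^2)}\Big(a_\mu-\frac{H_{\mu\nu}}{H_{\mu\mu}}a_\nu+O\big(|v_T|^2\Gamma_{\mu\nu}|a_\nu|\big)\Big).$$

*(iii) Let $\Phi$ have bounded gradient and Hessian on the unit ball. There is $o\in\mathbb R^n$, not depending on $T$, with $|o|\le C$ and $|\Phi(u^{(T)})-\Phi(u)|\le|v_T||o_T|$.*

*(iv) Let $A:=HX^*/\lambda$. Then $\|A\|+\|A^{(\mu)}\|\le C$ and $\|\Delta_\mu H\|_1+\|\Delta_\mu A\|_1\le C(1+nv_\mu^2)$. In Euclidean norm,*
$$He_\mu-H_{\mu\mu}e_\mu=H_{\mu\mu}A^{(\mu)}x_\mu+O(|v_\mu|).$$

*Proof.* See Appendix A.2. ∎

The choice of signs does not affect (4.2), because $\varphi$ is even. Since $A^{(\mu)}$ is independent of $x_\mu$, on $\{\|A^{(\mu)}\|\le C\}$ each coordinate of $A^{(\mu)}x_\mu$ has conditional fourth moment $O(n^{-2})$. Therefore (iv) yields
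$$\mathbb E_\Omega\sum_{\mu\in J}\sum_{\nu\ne\mu}H_{\mu\nu}^4\le C. \tag{4.5}$$

**4.2. The main estimate.** Call $\varphi$ *admissible* if it is even, smooth, and constant outside a compact set. Fix such a $\varphi$. Then $\psi(a):=a\varphi'(a)$ is admissible too. We also write $\psi$ for the vector $(\psi(a_\mu))_\mu$, and set
$$V:=\frac1n\sum_\mu d_\mu^2+\frac1n\langle\psi,N\psi\rangle.$$
Choose $\delta$ so that $h=0$ on $[0,\delta]$. Let $\chi:=h(\gamma)h_0(\lambda_1)$, where $h_0$ is $0$ below $1/4$, $1$ above $1/2$, and linear in between. Thus $\chi=0$ outside $\Omega$. Lemma 4.1 and the bound $\Delta_\nu(\lambda_1\wedge1)\le\Delta_\nu\lambda_1/\lambda_1$ give
$$\sum_\nu|\Delta_\nu\chi|\le C. \tag{4.6}$$

**Proposition 4.4.** *Let $F:\mathbb R^2\to\mathbb R$ and $F':=\partial_1F$ be bounded and Lipschitz. Then*
$$\mathbb E\,\chi\,\big(WF(W,V)-VF'(W,V)\big)\longrightarrow0.$$

The proof rests on two lemmas. On $\Omega$, and for distinct $\mu,\nu\in J$, set
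$$B_{\mu\nu}:=b_{\mu\nu},\qquad B^\varphi_{\mu\nu}:=\Delta_\nu\varphi(a_\mu),\qquad L_{\mu\nu}:=\varphi'(a_\mu)\frac{H_{\mu\nu}}{H_{\mu\mu}}a_\nu .$$
In all other cases these entries are zero.

**Lemma 4.5.** *We have $\mathbb E\|L\|_2^2\le Cn$. For $M=B$ and for $M=B^\varphi$,*
$$\mathbb E\|M-L\|_2^2=o(n),\qquad\mathbb E\sup_{w\in[-1,1]^n}\big(|Mw|^2+|M^*w|^2\big)=o(n^{3/2}).$$

**Lemma 4.6.** *We have $\mathbb E_\Omega\sum_{\nu\in J}\big((\Delta_\nu W)^2+|\Delta_\nu V|\big)=o(\sqrt n)$.*

We first deduce the proposition and then prove the lemmas.

**4.3. Proof of Proposition 4.4.** Abbreviate $F\equiv F(W,V)$ and $F'\equiv F'(W,V)$. Lemma 4.6 gives
$$\mathbb E_\Omega\sum_{\nu\in J}\Big(|\Delta_\nu F-F'\Delta_\nu W|+|\Delta_\nu F'|^2\Big)=o(\sqrt n). \tag{4.7}$$
The $d_\mu$ are bounded. By Lemma 4.2, $\mathbb E\rho_\mu^2\le C$, so $\rho_*:=\max_\mu\rho_\mu$ satisfies $\mathbb E\rho_*\le C\sqrt n$.

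Let $q_\mu$ be $1$ for $\ell_\mu\le c_0/2$, $0$ for $\ell_\mu\ge c_0$, and linear in $\ell_\mu$ in between. In any sample, $q_\mu\ne1$ for at most $C$ indices. For $\mu\ne\nu$ we also have $|\Delta_\nu\ell_\mu|\le\|\Delta_\nu P_i\|+\Delta_\nu\lambda_1/\lambda_1$. Hence Lemma 4.1 gives
$$\sum_{\mu\ne\nu}(\Delta_\nu q_\mu)^2\le C\quad\text{on }\Omega. \tag{4.8}$$

*First summation by parts.* Since $\mathbb E_\mu d_\mu=0$,
$$\mathbb E\chi WF=n^{-1/2}\sum_\mu\mathbb E\,d_\mu\Delta_\mu(\chi F).$$
By (4.6), replacing $\Delta_\mu(\chi F)$ with $\chi q_\mu\Delta_\mu F$ costs $O(n^{-1/2})$. We then use (4.7) and $\sqrt n\Delta_\mu W=d_\mu+\sum_{\nu\ne\mu}b_{\nu\mu}$ to get
$$\mathbb E\chi WF=\frac1n\sum_\mu\mathbb E\chi F'd_\mu^2+\frac1n\sum_{\mu\ne\nu}\mathbb E\,b_{\nu\mu}\,\chi F'q_\mu d_\mu+o(1). \tag{4.9}$$

*Second summation by parts.* Since $\mathbb E_\nu b_{\nu\mu}=0$, the factor $\chi F'q_\mu d_\mu$ in the last sum may be replaced with
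$$\Delta_\nu(\chi F'q_\mu d_\mu)=(\Delta_\nu\chi)(F'q_\mu d_\mu)^{(\nu)}+\chi\,\Delta_\nu(F'q_\mu d_\mu).$$
For each $\nu$ we have $n^{-1}\sum_\mu|b_{\nu\mu}|\le(\rho_*/n)^{1/2}$. By (4.6), the first term contributes $o(1)$. So do the boundedly many $\nu\notin J$ in the second term. For $\nu\in J$ we expand
$$\Delta_\nu(F'q_\mu d_\mu)=(\Delta_\nu F')q_\mu d_\mu+F'^{(\nu)}(\Delta_\nu q_\mu)d_\mu^{(\nu)}+F'^{(\nu)}q_\mu b_{\mu\nu}.$$

Recall that $q_\mu=0$ outside $J$. With $w_\mu:=q_\mu d_\mu$, the first term contributes
$$\frac1n\mathbb E\,\chi\sum_{\nu\in J}(\Delta_\nu F')(Bw)_\nu=\frac1n\,o(n^{1/4})\,o(n^{3/4})=o(1),$$
by (4.7) and Lemma 4.5. By (4.8), the second term contributes at most $Cn^{-1}\mathbb E(\sum_\nu\rho_\nu)^{1/2}=O(n^{-1/2})$.

The third term contributes $n^{-1}\mathbb E\,\chi\sum_{\mu,\nu}F'^{(\nu)}q_\mu B_{\mu\nu}B_{\nu\mu}$. Replacing $F'^{(\nu)}q_\mu$ with $F'$ costs at most
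$$\frac Cn\,\mathbb E_\Omega\,\|B\|_2\Big(\rho_*+\sum_{\nu\in J}\rho_\nu|\Delta_\nu F'|^2\Big)^{1/2}.$$
By Cauchy–Schwarz, (4.7) and the boundedness of $F'$, the expression in parentheses has expectation $O(n^{3/4})$ on $\Omega$. Since $\mathbb E\|B\|_2^2\le Cn$, the cost is $O(n^{-1/8})$.

The second term on the right of (4.9) is therefore $n^{-1}\mathbb E\chi F'\operatorname{Tr}B^2+o(1)$. Lemma 4.5 allows us to replace $B$ with $L$. Finally, $\operatorname{Tr}L^2=\langle\psi,N\psi\rangle+O(1)$ on $\Omega$, because $|J^c|\le C$. ∎

**4.4. Proof of Lemma 4.5.** The matrix $L$ is a matrix of bounded norm multiplied on the right by $\operatorname{diag}(a_\nu)$. Hence $\|L\|_2^2\le C\sum_\nu t_\nu$ and $\|L\|^2\le Ct_*$. By (4.4), $\mathbb E\|L\|_2^2\le Cn$, and $L$ satisfies the supremum bound of the lemma.

Let $\mathcal E:=B^\varphi-L$. The functions $\varphi'$, $\varphi''$ and $a\varphi'(a)$ are bounded, so Lemma 4.3(ii) gives, with $T=\{\mu,\nu\}$,
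$$|\mathcal E_{\mu\nu}|\le C\big(t_\nu H_{\mu\nu}^2+|v_T|^2+|v_T|^2\Gamma_{\mu\nu}|a_\nu|\big)\le C(t_\mu+t_\nu)\big(\Gamma_{\mu\nu}^2+n^{-1}\big). \tag{4.10}$$
The symmetric matrix $(\Gamma_{\mu\nu}^2+n^{-1})$ has bounded row sums, and hence bounded norm. Thus $|\mathcal Ew|^2+|\mathcal E^*w|^2\le C\sum_\mu t_\mu^2$ for $w\in[-1,1]^n$, which has expectation $O(n)$.

For any $R\ge1$, the first bound in (4.10) and Lemma 4.3(i) give, on $\Omega$,
$$\|\mathcal E\|_2^2\le CR^2\sum_{\mu\in J}\sum_{\nu\ne\mu}H_{\mu\nu}^4+C\sum_\nu t_\nu^2\mathbf 1(t_\nu>R)+\frac{Ct_*}n\sum_\nu t_\nu .$$
By (4.4), (4.5) and uniform integrability, $\mathbb E\|\mathcal E\|_2^2=o(n)$.

It remains to compare $B$ with $B^\varphi$. The nonzero entries of $B^\varphi-B$ are $\Phi(u^{(\mu)})-\Phi(u^{(\mu\nu)})$, where $\Phi(w):=\mathbb E\varphi(\langle w,y\rangle)$. By Lemma 4.3(i) and (iii), they are bounded by $C(t_*/n)^{1/2}(|o_\mu|+|o_\nu|)$. Hence $\mathbb E\|B^\varphi-B\|_2^2\le C\mathbb Et_*=o(\sqrt n)$, which suffices for both claims. ∎

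**4.5. Proof of Lemma 4.6.** We work on $\Omega$ with $\nu\in J$. Since $\sqrt n\Delta_\nu W=(B^*\mathbf 1)_\nu+O(1)$, the claim for $W$ follows from Lemma 4.5.

For a bounded vector $w$, let $D:=\operatorname{diag}\big(w_\mu/(H_{\mu\mu}\vee\frac12)\big)$. Then
$$\langle w,Nw\rangle=\operatorname{Tr}(DHDH)-\sum_\mu D_{\mu\mu}^2H_{\mu\mu}^2 .$$
On matrices $H$ of bounded operator norm, this expression is Lipschitz for the trace norm. Lemma 4.3(iv) therefore gives $|\langle w,(\Delta_\nu N)w\rangle|\le C(1+nv_\nu^2)$. Taking $w=\psi^{(\nu)}$ and expanding the two quadratic forms in $V$, we obtain
$$n\Delta_\nu V=2(B^*d)_\nu+2\big((B^\psi)^*N\psi\big)_\nu+O\big(|Be_\nu|^2+|B^\psi e_\nu|^2+1+nv_\nu^2\big).$$
The vectors $d$ and $N\psi$ have bounded entries. By Lemma 4.5 and Cauchy–Schwarz, $\mathbb E_\Omega\sum_{\nu\in J}|\Delta_\nu V|=O(n^{1/4})$. ∎

**4.6. Conclusion of the proof of Theorem 2.6(ii).** Let $\zeta:\mathbb R\to[0,1]$ be even, smooth, compactly supported and equal to $1$ on $[-1,1]$. Define an admissible $\varphi_M$ by $\varphi_M(0)=0$ and $\varphi_M'(a)=2a\zeta(a/M)$. Write $W_M,V_M$ for the corresponding statistics.

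Let $\pi_n$ be the image of the measure $\chi h(V_M)\,\mathrm d\mathbb P$ under $W_M/\sqrt{V_M}$. By Lemma 4.2, the $\pi_n$ are tight. For $f\in C_c^\infty(\mathbb R)$, Proposition 4.4 with $F(w,V)=h(V)V^{-1/2}f(w/\sqrt V)$ gives
$$\int\big(xf(x)-f'(x)\big)\,\pi_n(\mathrm dx)\to0.$$
So every limit point of $\pi_n$ is a multiple of the standard Gaussian law.

We now remove the truncation. Let $W_\infty$ correspond to $\varphi(a)=a^2$. By (4.3) and Lemma 4.3(i) and (iii), on $\Omega$,
$$\sqrt n(\check\xi-\tilde\xi)=W_\infty+O(t_*/\sqrt n)=W_\infty+o_{\mathbb P}(1).$$
The derivative of $a^2-\varphi_M(a)$ is bounded by $2|a|\mathbf 1(|a|>M)$. Hence $[a^2-\varphi_M]_2\to0$ as $M\to\infty$, uniformly in $n$. By Lemma 4.2, the same holds for $\mathbb E(W_\infty-W_M)^2$.

Next, measure vectors in the norm $n^{-1/2}|\cdot|$. On $\Omega$, the vectors $(a_\mu^2-\check\xi)_\mu$ and $(2a_\mu^2)_\mu$ have norm $O_{\mathbb P}(1)$. They differ from $d$ and $\psi$, respectively, by $O_{\mathbb P}(\tau(M)^{1/2})+o_{\mathbb P}(1)$. Since $\|N\|\le C$, the same bound holds for $\check V-V_M$.

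Letting $n\to\infty$ and then $M\to\infty$, we see that every limit point of the law of $\check Z$ under $\chi h(\check V)\,\mathrm d\mathbb P$ is a multiple of the standard Gaussian law. These laws are tight, and $\mathbb P(\chi\ne h(\gamma))\to0$. The claim follows. ∎

## 5. Proof of Theorem 2.4

**5.1. Reduction.** We need a standard fact on quadratic forms.

**Lemma 5.1.** *Under Assumption 2.2, the variables $|(1-\mathbb E)\langle y,My\rangle|^2$ with deterministic $\|M\|_2\le1$ are uniformly integrable. In particular, Assumption 2.1 holds.*

*Proof.* We may take $\Sigma=I$. Let $g'$ be obtained by truncating the coordinates of $g$ at level $R$ and centring them. The centred form in $g'$ has fourth moment at most $C_R$ [1, Lemma B.26]. Expanding the square shows that $\langle g,Mg\rangle-\langle g',Mg'\rangle$ has variance at most $C\max_j\|g_j-g_j'\|_{L^4}^2$. This tends to zero as $R\to\infty$. For the last claim, take $M=ww^*$. ∎

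Latała's theorem [16] states that a $p\times n$ matrix with independent centred entries of bounded fourth moment has expected norm $O(\sqrt p+\sqrt n)$. Thus $\lambda_1=O_{\mathbb P}(1)$. For small $\delta$ and large $n$, the event $\Omega':=\Omega\cap\{\lambda_1\le1/\delta\}$ then has probability close to one. All estimates in this section are made on $\Omega'$.

Put $\bar H:=n^{-1}\operatorname{Tr}H\asymp1$. The real part of $-\lambda s(\lambda+\mathrm i\eta)$ is $\bar H+O(n^{-1})$, and its imaginary part is $O(n^{-1/2})$. Hence, deterministically,
$$\hat\xi=\lambda/\bar H^2+O(n^{-1}). \tag{5.1}$$
For Gaussian data $v$ is uniform on the sphere up to sign, so $n\sum_\mu v_\mu^4\to3$ and $1/\hat V=O_{\mathbb P}(1)$. In view of Theorem 2.6, it remains to prove
$$\check\xi=\lambda/\bar H^2+o_{\mathbb P}(n^{-1/2}), \tag{5.2}$$
$$\check V=\hat V+o_{\mathbb P}(1). \tag{5.3}$$

**5.2. Proof of (5.2).** For nonreal $z$ in a bounded set, let $\eta_z:=|\operatorname{Im}z|$, $G:=(K-z)^{-1}$ and $R:=(S-z)^{-1}$. Define
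$$Q_\mu:=(1-\mathbb E_\mu)\langle x_\mu,R^{(\mu)}x_\mu\rangle,\qquad\beta:=-\big(z+zn^{-1}\operatorname{Tr}\Sigma R\big)^{-1}.$$
Both $|G_{\mu\mu}|$ and $|\beta|$ are at most $1/\eta_z$. Schur's formula reads $1/G_{\mu\mu}=-z-z\langle x_\mu,R^{(\mu)}x_\mu\rangle$, and $\Delta_\mu R$ has rank at most one. Thus $1/\beta-1/G_{\mu\mu}=zQ_\mu+O(1/(n\eta_z))$. Using $G_{\mu\mu}-\beta=G_{\mu\mu}\beta(1/\beta-1/G_{\mu\mu})$ twice, we get
$$G_{\mu\mu}=\beta+z\beta^2Q_\mu+O\big(\eta_z^{-5}(|Q_\mu|^2+n^{-1})\big).$$

Both $H$ and $\Pi:=\sum_{j\le i}v_jv_j^*$ have the form $f(K)$. Here $f$ is random, but it is supported in a fixed interval and its first ten derivatives are bounded by a constant. The Helffer–Sjöstrand formula gives $f(K)=\int G(z)\mathfrak f(z)\,\mathrm d^2z$ over a fixed rectangle, with $|\mathfrak f|\le C\eta_z^8$. Consequently $f(K)_{\mu\mu}=f_0+\epsilon_\mu$, where $f_0$ does not depend on $\mu$ and
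$$\epsilon_\mu=\int z\beta^2Q_\mu\,\mathfrak f\,\mathrm d^2z+O(\mathcal Q_\mu^2),\qquad\mathcal Q_\mu^2:=\frac1n+\int\eta_z^2|Q_\mu|^2\,\mathrm d^2z. \tag{5.4}$$
By Lemma 5.1, the $n\mathcal Q_\mu^2$ are uniformly integrable. Hence $\max_\mu|\epsilon_\mu|=o_{\mathbb P}(1)$ and $\sum_\mu(\epsilon_\mu^2+\mathcal Q_\mu^2)=O_{\mathbb P}(1)$.

Applied to $\Pi$, whose trace is $i$, this gives $\max_\mu\ell_\mu\le\max_\mu\Pi_{\mu\mu}=o_{\mathbb P}(1)$. We may therefore assume that $J$ contains every index.

From now on $\epsilon_\mu$ refers to $H$. Lemma 4.3(i), $\sum_\mu v_\mu^2=1$ and (4.4) give
$$\lambda=\frac1n\sum_\mu a_\mu^2H_{\mu\mu}^2+O_{\mathbb P}(n^{-1})=\bar H^2\check\xi+\frac{2\bar H}n\sum_\mu(a_\mu^2-\check\xi)\epsilon_\mu+o_{\mathbb P}(n^{-1/2}).$$
We must show that the last sum is $o_{\mathbb P}(\sqrt n)$. Take $\varphi(a)=a^2$ in (4.2). By Theorem 2.6(i) and Lemma 4.1, $\sum_\mu(\check\xi-\tilde\xi^{(\mu)})^2=O_{\mathbb P}(1)$. So we may replace $a_\mu^2-\check\xi$ with $d_\mu$. The error term of (5.4) then contributes $O_{\mathbb P}(t_*)=o_{\mathbb P}(\sqrt n)$.

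Put $\zeta_\mu:=\sqrt n\,d_\mu Q_\mu$, so that $\mathbb E|\zeta_\mu|\le C/\eta_z$. By dominated convergence, it suffices to show that $\mathbb E|n^{-1}\sum_\mu\zeta_\mu|\to0$ for each fixed $z$. We use three facts.

- The $\zeta_\mu$ are uniformly integrable, because the $d_\mu^2$ are and $n\mathbb E|Q_\mu|^2\le C$.
- For $\mu\neq\nu$, $\mathbb E|\Delta_\nu\zeta_\mu|\le Cn^{-1/2}$. Indeed, $\mathbb Eb_{\mu\nu}^2\le C/n$ by Lemma 4.2 and exchangeability. Also $\mathbb E|\Delta_\nu Q_\mu|^2\le Cn^{-2}$, since $\Delta_\nu R^{(\mu)}$ has rank at most one.
- We have $|\mathbb E_\mu\zeta_\mu|\le Cn^{-1/2}$. Indeed, for symmetric $M$,
$$\operatorname{Cov}\big(\langle w,g\rangle^2,\langle g,Mg\rangle\big)=2\langle w,Mw\rangle+\sum_j(\mathbb Eg_j^4-3)w_j^2M_{jj}=O(|w|^2\|M\|).$$

Let $\zeta_\mu'$ be the projection of $\zeta_\mu$ onto a large fixed disc. The second fact and (4.1) show that $n^{-1}\sum_\mu(1-\mathbb E_\mu)\zeta'_\mu\to0$ in $L^2$. The first fact removes the projection, and the third removes the centring. This proves (5.2).

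**5.3. Proof of (5.3).** We have $\max_\mu(|H_{\mu\mu}-\bar H|+v_\mu^2)=o_{\mathbb P}(1)$. By Lemma 4.3(i), the first term of $\check V$ is $\hat\xi^2(n\sum_\mu v_\mu^4-1)+o_{\mathbb P}(1)$. Moreover,
$$\frac1n\langle\mathbf 1,N\mathbf 1\rangle=\frac{n\operatorname{Tr}H^2}{(\operatorname{Tr}H)^2}-1+o_{\mathbb P}(1). \tag{5.5}$$

Let $\varphi$ be admissible. Write $\varphi_\nu:=\varphi(a_\nu)$, $\bar\varphi:=n^{-1}\sum_\nu\varphi_\nu$ and $\mathcal L_\varphi:=n^{-1}\sum_\nu\varphi_\nu(A\Sigma A^*)_{\nu\nu}$. Let $\approx$ mean that the absolute difference, averaged over $\mu$, is $o_{\mathbb P}(1)$. Then
$$(N\varphi)_\mu\approx\sum_{\nu\ne\mu}\varphi_\nu^{(\mu)}\frac{H_{\mu\nu}^2}{H_{\mu\mu}^2}\approx\sum_\nu\varphi_\nu^{(\mu)}(A^{(\mu)}x_\mu)_\nu^2\approx\mathcal L_\varphi^{(\mu)}\approx\mathcal L_\varphi .$$
The first step uses (4.5), $\mathbb E\|B^\varphi\|_2^2\le Cn$ and Cauchy–Schwarz. The second is Lemma 4.3(iv). The third is Lemma 5.1, applied to a form in $y_\mu$ of Hilbert–Schmidt norm $O(n^{-1/2})$. The last uses the bounds on $\|B^\varphi\|_2$ and $\|\Delta_\mu A\|_1$.

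We apply this to $\varphi$ and to the constant function $1$, and use the symmetry of $N$:
$$\tfrac1n\langle\varphi,N\varphi\rangle\approx\bar\varphi\mathcal L_\varphi\approx\bar\varphi\,\tfrac1n\langle\varphi,N\mathbf 1\rangle\approx\bar\varphi^2\mathcal L_1\approx\bar\varphi^2\,\tfrac1n\langle\mathbf 1,N\mathbf 1\rangle .$$
Now take $\varphi=\varphi_M$ and let $M\to\infty$ as in Section 4.6. Together with (5.1), (5.2) and (5.5), this gives (5.3). ∎

## 6. Proof of Theorem 2.5

**6.1. Tools and notations.** Let $\Lambda$ be the sample spectrum. The law of $(\Lambda,\tilde\xi)$ is unchanged by rotating $\Sigma$, so we take $\Sigma$ diagonal. Call its $i$-th entry $\sigma$, where $|\sigma-\sigma_i|\le\varepsilon_n$. Write $\mathbb E_\sigma$ for the expectation, $\theta\equiv\theta(\sigma)$ and $\alpha:=u(i)^2$. As in [6], $Y=O_\prec(b)$ means that $\mathbb P(|Y|>n^\varepsilon b)\le n^{-D}$ for all fixed $\varepsilon,D>0$ and large $n$.

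We quote two known results, both uniform in $\sigma$.

(a) By [6, Lemmas 4.6, 4.10, 4.11, 4.20, 4.24 and Section 4.8], $\sigma$ is at distance at least $c$ from the other population eigenvalues, $\theta\asymp\theta'\asymp1$, and
$$(\lambda,\ \alpha,\ \tilde\xi)=\big(\theta,\ \sigma\theta'/\theta,\ \sigma^2/\theta\big)+O_\prec(n^{-1/2}). \tag{6.1}$$
With probability at least $1-n^{-D}$, the other sample eigenvalues are bounded and at distance at least $c$ from $\theta$.

(b) Let $m$ be the Marčenko–Pastur Stieltjes transform of the population $(\tilde\sigma_j)$. In a fixed neighbourhood of $\theta(\sigma_i)$ it is holomorphic, with $|m|\asymp1$ and $\theta(-1/m(z))=z$. There $s(z)-m(z)=O_\prec(1/(n|\operatorname{Im}z|))$. This is the averaged local law outside the spectrum [14, Theorem 3.16], combined with interlacing to restore the $r$ spikes.

Let $\mathcal S$ be the circle of small fixed radius $c_1$ about $\theta(\sigma_i)$. Let $\mathcal G$ be the event that $\lambda_1\le C$, that $|\lambda-\theta(\sigma_i)|\le c_1/2$, and that no other eigenvalue is within $2c_1$ of $\theta(\sigma_i)$. It is determined by $\Lambda$ and has probability at least $1-n^{-D}$. We write $\mathcal O$ for any variable whose $L^2$ norm on $\mathcal G$ is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

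Put $k(z):=1+n^{-1}\operatorname{Tr}\Sigma R(z)$. Let $s_\perp$ and $k_\perp$ be $s$ and $k$ with the pole at $\lambda$ removed. On $\mathcal G$, set $\hat\sigma:=-1/m(\lambda)$, so that $\theta(\hat\sigma)=\lambda$.

**Lemma 6.1.** *We have $k_\perp(\lambda)=\hat\sigma/\lambda+\mathcal O$, and*
$$\bar H=\frac\lambda{\hat\sigma}+\mathcal O,\qquad\hat\xi=\frac{\hat\sigma^2}\lambda+\mathcal O,\qquad\frac{n\operatorname{Tr}H^2}{(\operatorname{Tr}H)^2}=\frac1{\theta'(\hat\sigma)}+\mathcal O. \tag{6.2}$$

*Proof.* Inside $\mathcal S$, the functions $s_\perp$ and $k_\perp$ are the Cauchy integrals of $s$ and $k$ over $\mathcal S$. On $\mathcal G$, the arcs where $|\operatorname{Im}z|<1/n$ contribute $O(1/n)$. Hence (b) gives $s_\perp(\lambda)=m(\lambda)+\mathcal O$ and $s_\perp'(\lambda)=m'(\lambda)+\mathcal O$. Now $\bar H=-\lambda s_\perp(\lambda)$ and $n^{-1}\operatorname{Tr}H^2=\lambda^2s'_\perp(\lambda)$. With (5.1), this proves (6.2).

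For $z\in\mathcal S$ with $|\operatorname{Im}z|\ge1/n$, the resolvents are bounded on $\mathcal G$ and always have norm at most $n$. So all moments of their norms are bounded. Gaussian integration by parts gives
$$n\,\mathbb E\langle x_\mu,Rx_\mu\rangle=\mathbb E\big[(1-\langle x_\mu,Rx_\mu\rangle)\operatorname{Tr}\Sigma R-\langle x_\mu,R\Sigma Rx_\mu\rangle\big].$$
Since $n^{-1}\sum_\mu\langle x_\mu,Rx_\mu\rangle=1+zs$, averaging over $\mu$ yields $\mathbb E(1+zsk)=O(n^{-1})$. The Gaussian Poincaré inequality gives $\operatorname{Var}(zsk)=O(n^{-2})$. Finally,
$$k+\frac1{zm}=\frac{(1+zsk)+zk(m-s)}{zm},$$
and Cauchy's formula with (b) gives the claim for $k_\perp$. ∎

**6.2. Proof of (i).** By (6.1), (6.2) and $n\sum_\mu v_\mu^4\to3$, we have $\hat V=\mathcal V+o_{\mathbb P}(1)$. After rescaling, Theorem 2.4 gives the limit law along every sequence of values of $\sigma$, and hence uniformly.

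By the Weyl and Davis–Kahan inequalities, the restriction of $\lambda/\bar H^2-\tilde\xi$ to $\mathcal G$ is a $C$-Lipschitz function of $X$. Extend it to all $X$ with the same constant. Gaussian concentration gives sub-Gaussian tails at scale $n^{-1/2}$ about the median, and the median is $O(n^{-1/2})$ by the limit law. With (5.1), this proves the tail bound and the convergence of the second moment on $\mathcal G$.

Outside $\mathcal G$ we use $\operatorname{Im}s(\lambda+\mathrm i\eta)\ge1/(n\eta)$, which gives $\hat\xi\le Cn/\lambda$. By interlacing, $\lambda$ is at least the smallest eigenvalue of the top left $i\times i$ block of $S$. This Wishart matrix of fixed size has bounded inverse moments. So $\mathcal G^c$ contributes $o(1/n)$ to the risk. ∎

**6.3. Proof of (ii).** The main step is to compute two conditional expectations given the whole spectrum.

**Lemma 6.2.** *We have $\mathbb E_\sigma[\tilde\xi\,|\,\Lambda]=\sigma\hat\sigma/\lambda+\mathcal O$ and $\mathbb E_\sigma[S_{ii}-\sigma\,|\,\Lambda]=\lambda-\theta+\mathcal O$.*

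*Proof.* We work on $\mathcal G$ and write $\mathbb E_\Lambda$ for the conditional expectation. Randomize the signs of the $u_j$ and the basis of $\ker S$. Given $\Lambda$, the matrix $U=[u_1,\dots,u_p]$ then has density proportional to $\exp(-\frac n2\operatorname{Tr}\Sigma^{-1}S)$ with respect to Haar measure.

For $j\ne i$, let $\partial$ generate the rotation of the columns $u$ and $u_j$, so that $\partial u=u_j$ and $\partial u_j=-u$. Invariance of Haar measure gives, for smooth $f$,
$$\mathbb E_\Lambda\partial f=n(\lambda-\lambda_j)\,\mathbb E_\Lambda f\,\langle u_j,\Sigma^{-1}u\rangle .$$
Take $f=\langle u_j,Mu\rangle$ with $M:=\alpha\Sigma-\tilde\xi e_ie_i^*$. We have $\langle u,Mu\rangle=0$. From $\partial M=2u(i)u_j(i)\Sigma-2\langle u_j,\Sigma u\rangle e_ie_i^*$ we also get $\langle u_j,(\partial M)u\rangle=0$. Hence $\partial f=\langle u_j,Mu_j\rangle$.

Divide by $n(\lambda-\lambda_j)$ and sum over $j\ne i$. Inside the expectations, the left side becomes $\alpha(1-k_\perp(\lambda))+O(1/n)$. The right side becomes $\langle u,M\Sigma^{-1}u\rangle=\alpha(1-\tilde\xi/\sigma)$. Therefore
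$$\mathbb E_\Lambda\,\alpha\big(k_\perp(\lambda)-\tilde\xi/\sigma\big)=O(1/n). \tag{6.3}$$

Next rotate the rows $i$ and $j$ of $U$, and take $f=u(i)u(j)$. This gives
$$\mathbb E_\Lambda\big(u(j)^2-\alpha\big)=n(\sigma^{-1}-\sigma_j^{-1})\,\mathbb E_\Lambda S_{ij}u(i)u(j).$$
Divide by $n(\sigma^{-1}-\sigma_j^{-1})$ and sum over $j\neq i$. Since $\sum_{j\ne i}S_{ij}u(i)u(j)=\alpha(\lambda-S_{ii})$, we find
$$\mathbb E_\Lambda\,\alpha\big(\lambda-\theta-(S_{ii}-\sigma)\big)=O(1/n). \tag{6.4}$$

In (6.3) and (6.4), the factor multiplying $\alpha$ has $L^2$ norm $O(n^{-1/2+\varepsilon})$ on $\mathcal G$, by (6.1) and Lemma 6.1. By (6.1) again, replacing $\alpha$ with the constant $\sigma\theta'/\theta\asymp1$ costs $\mathcal O$. Lemma 6.1 now gives the result. ∎

We have $\hat\sigma-\sigma=(\lambda-\theta)/\theta'+\mathcal O$. Lemmas 6.1 and 6.2 therefore give
$$\mathbb E_\sigma[\hat\xi-\tilde\xi\,|\,\Lambda]=\frac{\hat\sigma}\lambda(\hat\sigma-\sigma)+\mathcal O=\frac\sigma{\theta\theta'}\,\mathbb E_\sigma[S_{ii}-\sigma\,|\,\Lambda]+\mathcal O. \tag{6.5}$$
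The score of the parameter $\sigma$ is $n(S_{ii}-\sigma)/(2\sigma^2)$. So the conditional bias of $\hat\xi$ is a multiple of the conditional score, and averaging over $\sigma$ will remove it.

Draw $\sigma$ with density $\pi(\sigma)$ proportional to $(\varepsilon_n^2-(\sigma-\sigma_i)^2)_+^2$, for which $\int\pi'^2/\pi\le C\varepsilon_n^{-2}$. Conjugate $\Sigma$ by an independent Haar matrix. This defines a prior on $\mathcal C$. Write $\bar{\mathbb E}$ and $\|\cdot\|_{L^2}$ for the joint expectation and norm.

Let $f$ be a bounded function of $\Lambda$ that vanishes outside $\mathcal G$. By (6.5) and integration by parts in $\sigma$,
$$\bar{\mathbb E}f\,(\hat\xi-\tilde\xi)=-\frac2n\int\Big(\frac{\pi\sigma^3}{\theta\theta'}\Big)'\,\mathbb E_\sigma f\,\mathrm d\sigma+O(n^{-1+\varepsilon})\|f\|_{L^2}.$$
By Cauchy–Schwarz, the first term is at most $C(n\varepsilon_n)^{-1}\|f\|_{L^2}$ in absolute value. As $f$ is arbitrary and $\varepsilon_n\gg n^{-1/2}$,
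$$\big\|\mathbf 1_{\mathcal G}\big(\hat\xi-\bar{\mathbb E}[\tilde\xi\,|\,\Lambda]\big)\big\|_{L^2}=o(n^{-1/2}).$$

Under the prior, the joint law of $(X,\tilde\xi)$ is invariant under $X\mapsto O_1XO_2$ for orthogonal $O_1,O_2$. Hence $\bar{\mathbb E}[\tilde\xi\,|\,X]=\bar{\mathbb E}[\tilde\xi\,|\,\Lambda]$. Every estimator $\xi$ thus satisfies
$$\|\xi-\tilde\xi\|_{L^2}\ge\big\|\bar{\mathbb E}[\tilde\xi\,|\,\Lambda]-\tilde\xi\big\|_{L^2}\ge\|\mathbf 1_{\mathcal G}(\hat\xi-\tilde\xi)\|_{L^2}-o(n^{-1/2})=\sqrt{\frac{\mathcal V+o(1)}n},$$
where the last step is Section 6.2. The maximal risk over $\mathcal C$ dominates the Bayes risk, which proves the lower bound. Part (i) gives the matching upper bound. ∎

## Appendix A. Additional proofs of Section 4

**A.1. Proof of Lemma 4.1.** Since $S^{(T)}\le S$, every eigenvalue decreases. Ky Fan's principle, with $P_k:=I$ for $k>p$, gives
$$\sum_{j\le k}(\lambda_j-\lambda_j^{(T)})\le\sum_{\mu\in T}\langle x_\mu,P_kx_\mu\rangle .$$
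This proves the first claim, and also $\sum_\nu\sum_{j\le k}\Delta_\nu\lambda_j\le k\lambda_1$. The bound for $\gamma$ follows from $|\Delta_\nu\gamma|\le2\max_{j\le i+1}\Delta_\nu\lambda_j/\lambda_1$.

For $k\in\{i-1,i\}$, we use the curvature inequality of [24] and then $\operatorname{Tr}S^{(\nu)}\Delta_\nu P_k\le0$:
$$\tfrac12\gamma\lambda_1\|\Delta_\nu P_k\|_2^2\le\operatorname{Tr}S\Delta_\nu P_k\le\langle x_\nu,P_kx_\nu\rangle .$$
Summing over $\nu$ gives $\gamma\sum_\nu\|\Delta_\nu P_k\|_2^2\le2k$. The last claim follows from $uu^*=P_i-P_{i-1}$ and $\min_\pm|u\pm u'|\le\|uu^*-u'u'^*\|_2$. ∎

**A.2. Proof of Lemma 4.3.** By Lemma 4.1, $\gamma^{(T)}\ge\delta-2c_0\ge\delta/2$, so $\omega^{(T)}=1$. Write $\lambda^{(T)}=(1-\epsilon)\lambda$. Then $0\le\epsilon\le2c_0/\delta\le\delta/2$. Define
$$H':=\sum_{j\ne i}\frac\lambda{\lambda^{(T)}-\lambda_j}v_jv_j^*=H(1-\epsilon H)^{-1},\qquad\Gamma_{\mu\nu}:=\sum_{k\ge0}(\delta/2)^k\big|(H^{k+1})_{\mu\nu}\big| .$$
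The rows of $\Gamma$ have norm at most $2/\delta$, and $|H'_{\mu\nu}-H_{\mu\nu}|\le C\epsilon\Gamma_{\mu\nu}$ for all entries.

Both $H$ and $H'$ have norm at most $2/\delta$, and their eigenvalues on $v_j$ for $j>i$ are at least $1$. So both dominate $I-(3/\delta)\Pi$, where $\Pi=\sum_{j\le i}v_jv_j^*$. Since $\Pi_{\mu\mu}\le\ell_\mu/\delta$, their $T\times T$ blocks are at least $1/2$.

The vector $v^{(T)}$ vanishes on $T$, and $u^{(T)}=Xv^{(T)}/\sqrt{\lambda^{(T)}}$. Hence $w:=\lambda^{-1}(K-\lambda^{(T)})v^{(T)}$ is supported in $T$, with $w_\mu=\lambda^{-1}\sqrt{\lambda^{(T)}}\langle x_\mu,u^{(T)}\rangle$ there. Choose the sign so that $\beta:=\langle v,v^{(T)}\rangle\ge0$. Expanding in the eigenbasis of $K$ gives
$$v^{(T)}=\beta v-H'w,\qquad\epsilon\beta=\langle v,w\rangle. \tag{A.1}$$
Restricting the first identity to $T$ yields $w_T=\beta(H'_{TT})^{-1}v_T$. Thus $|w|\le2\beta|v_T|$, $\beta=e^{O(|v_T|^2)}$ and $\epsilon\le2|v_T|^2$. We conclude that, with a scalar prefactor,
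$$\big(\langle y_\mu,u^{(T)}\rangle\big)_{\mu\in T}=e^{O(|v_T|^2)}\sqrt{n\lambda}\,(H'_{TT})^{-1}v_T .$$

For $T=\{\mu\}$ this is (i). For $T=\{\mu,\nu\}$, the $\mu$-component of $(H'_{TT})^{-1}v_T$ is
$$\frac{H'_{\nu\nu}}{\det H'_{TT}}\Big(v_\mu-\frac{H'_{\mu\nu}}{H'_{\nu\nu}}v_\nu\Big),\qquad\text{where}\quad\frac{H'_{\nu\nu}}{\det H'_{TT}}=\frac{e^{O(H_{\mu\nu}^2+|v_T|^2)}}{H_{\mu\mu}} .$$
Expressing $v_\mu$ and $v_\nu$ through (i) gives (ii).

For (iii), (A.1) gives $u^{(T)}-u=-\lambda^{-1/2}XHw+O(|v_T|^2)$, and $\|\lambda^{-1/2}XH\|\le C$. Let $o':=\lambda^{-1/2}HX^*\nabla\Phi(u)$. Taylor's formula yields
$$|\Phi(u^{(T)})-\Phi(u)|\le2|v_T||o'_T|+C|v_T|^2 .$$
So we may take $o_\mu=C(|o'_\mu|+|v_\mu|)$.

For (iv), the operator norm bounds follow from $\|X\|/\lambda\le C$ and $\|H^{(\mu)}\|\le2/\delta$. Next,
$$H+vv^*=(I-K/\lambda+vv^*)^{-1}.$$
Deleting $y_\mu$ changes the matrix being inverted by a bounded matrix of rank at most four, plus a matrix of norm $O(v_\mu^2)$. Similarly, it changes $X/\lambda$ by a bounded matrix of rank at most one, plus a matrix of norm $O(v_\mu^2)$. The resolvent identity then gives the trace norm bounds.

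Finally, put $w':=He_\mu-H_{\mu\mu}e_\mu$. The coordinates other than $\mu$ of the identity $(\lambda-K)He_\mu=\lambda(e_\mu-v_\mu v)$ give
$$(\lambda^{(\mu)}-K^{(\mu)})w'=H_{\mu\mu}X^{(\mu)*}x_\mu+O(\lambda|v_\mu|).$$
Multiplying by $H^{(\mu)}/\lambda^{(\mu)}$, we obtain
$$w'-\langle v^{(\mu)},w'\rangle v^{(\mu)}=H_{\mu\mu}A^{(\mu)}x_\mu+O(|v_\mu|).$$
Since $Hv=0$, (A.1) gives $\langle v^{(\mu)},w'\rangle=\langle v^{(\mu)}-v,He_\mu\rangle=O(|v_\mu|)$. ∎
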